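\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}

\title{One Dither Makes All Inputs of Bounded Variation Regularly Persistent, on Compact Sets, for Every Observable Analytic System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
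\maketitle

\begin{abstract}
Stability results for Moving Horizon Estimation (MHE) usually assume that observability is uniform in the input, or that the applied input is regularly persistent. This paper shows that, for observable real analytic systems on compact sets of states, these properties can be enforced by adding one explicit periodic dither that does not depend on the system. The resulting bounds are uniform in time and over all nominal inputs with given bounds on amplitude and on variation per unit time. The dither may be arbitrarily small, at a polynomial cost in its amplitude. Against rate-limited nominal inputs it is minimax optimal for each individual system, up to constant factors in the bound, the amplitude and the rate limit. For a single input, the bounded uniformly continuous dithers that enforce these properties are characterised exactly. Finally, time-uniform MHE error bounds are derived, and the best worst-case Observability Grammian is determined up to constants for driftless systems under large rate limits, including bearing-only localisation.
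\end{abstract}

\section{Introduction}

Moving Horizon Estimation (MHE) recovers the state of a system by fitting its output on a sliding window. The classical stability proofs assume that the output error on a window bounds the state error, with one comparison function for all inputs \cite{ABB,RRM}. Many systems violate this assumption. Indeed, uniform observability is not generic when there are no more outputs than inputs \cite{GK}. The usual alternative is to assume that the input actually applied is \emph{regularly persistent} \cite{Bes}. Flayac and Shames \cite{FS} introduced a local version of this notion, related it to the Observability Grammian and derived the time-uniform stability of local MHE solutions. They also pointed out that regularly persistent inputs may fail to exist and are hard to find or to verify. The difficulty is greatest in closed loop, where the input is chosen by a controller and is not known in advance.

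Several results address parts of this problem. Sussmann \cite{Sus} proved that an analytic system has universal inputs, which distinguish all distinguishable states. Sontag and Wang \cite{SW} found one smooth input that is universal for all analytic systems. These results are qualitative, and they prescribe the whole input. In output feedback, universal inputs have been combined with specially constructed controllers \cite{Cor94,ST}, or used as templates from which a finite-dimensional family of admissible inputs is built \cite{ABGSS}. For bilinear systems, generic perturbations of a given feedback avoid the singular inputs \cite{BGSS}. Signal injection adds a fast oscillation to the control in order to measure an additional Lie derivative of the output \cite{CJMMR}. To our knowledge, no earlier result gives a fixed perturbation that works for all observable analytic systems and uniformly over an infinite-dimensional class of inputs, or determines the least cost of such a perturbation.

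This paper does both, for real analytic systems on compact sets of states. Its first contribution, Theorem~\ref{th:main}, concerns the signal
\begin{equation}\label{eq:weier}
d(t)=\sum_{k\ge1}2^{-k}\sin(4^kt)\,\be_{i(k)},
\end{equation}
where $\be_1,\dots,\be_m$ is the canonical basis of the input space and $i(k)\equiv k \pmod m$. We add $d$ to any nominal input with given bounds on its amplitude and on its variation per unit time. This includes rate-limited and sample-and-hold controls, whatever feedback produces them. Every window of the resulting experiment then separates every pair of states as well as any bounded experiment of given duration confined to the compact set, up to a uniform factor. Observability thus yields regular persistence, and the rank condition yields a uniformly positive Grammian. For a given system, compact set, horizon and input class, finitely many terms of \eqref{eq:weier} suffice. We also characterise the scalar dithers that have this effect, and we construct dithers for every bounded class of inputs whose windows are relatively compact in $L^1$.

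The second contribution concerns the small dither $\varepsilon d(t/\varepsilon)$. The bounds then deteriorate by at most an explicit power of $\varepsilon$ (Theorem~\ref{th:rate}). Against rate-limited nominal inputs, no dither of comparable amplitude has a better worst case, even if it is designed from the model (Theorem~\ref{th:minimax}). This comparison holds for each system separately. It loses a constant factor and enlarges the rate limit, both independently of $\varepsilon$. The third contribution consists of the resulting MHE error bounds and of the exact exponent for driftless systems.

The proofs build on several known ideas. Finiteness properties of analytic functions underlie \cite{Sus}. The principle that a rough signal cannot be cancelled by a smoother one is that of the deterministic Norris lemma \cite{HP}. Rough inputs were recently combined with the Implicit Function Theorem to identify coefficients of analytic equations \cite{BHOT}. The optimality proof adapts the idea of universal nonsingular controls \cite{Cor92,Son}. What makes our bounds quantitative is a division lemma that requires no observability. It allows the amplitude and the time scale of the dither to be treated as additional states.

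Section~\ref{sec:obs} recalls the observability notions and identifies the information available from all experiments. Section~\ref{sec:dither} introduces universal dithers and proves uniform regular persistence. Section~\ref{sec:small} treats small dithers, their optimality and the stability of MHE. Section~\ref{sec:ex} applies the results to driftless systems and bearing-only localisation. The longer proofs are in the appendices.

\section{Observability properties of analytic controlled systems}\label{sec:obs}

\subsection{Setup and classical notions}

Let $X\subset\R^n$ be open and consider
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad y=h(x,u),\qquad x\in X,\quad u\in\R^m,\quad y\in\R^{n_y}.
\end{equation}
The following hypothesis is in force throughout.

\begin{hypothesis}
The maps $f$ and $h$ are real analytic on $X\times\R^m$.
\end{hypothesis}

Inputs are locally bounded measurable functions defined at every $t\ge0$. We write $|\cdot|$ for Euclidean norms and $\phi(s;t,\xi,u)$ for the solution at time $s$ that starts from $\xi$ at time $t$. The corresponding output is $Y(s;t,\xi,u)=h(\phi(s;t,\xi,u),u(s))$. The \emph{cumulative output error} and the \emph{Observability Grammian} are
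\begin{align*}
l(t_1,t_2,\xi_1,\xi_2,u)&=\int_{t_1}^{t_2}|Y(s;t_1,\xi_1,u)-Y(s;t_1,\xi_2,u)|^2\dd s,\\
\cC(t_1,t_2,\xi,u)&=\int_{t_1}^{t_2}D_\xi Y(s;t_1,\xi,u)^{\top}D_\xi Y(s;t_1,\xi,u)\dd s.
\end{align*}
If a solution ceases to exist before $t_2$, the integrals are stopped at that time, and the Grammian is read as a quadratic form with values in $[0,+\infty]$. System \eqref{eq:sys} is \emph{observable} if any two distinct states give different outputs, at some time, for some input.

\begin{definition}[Uniform regular persistence]
Let $K\subset X$ be compact and $T>0$. A set $\mathcal S$ of inputs is \emph{uniformly regularly persistent} on $K$ with horizon $T$ if there is a continuous strictly increasing function $\kappa$, with $\kappa(0)=0$, such that
\begin{equation}\label{eq:urp}
l(t,t+T,\xi_1,\xi_2,u)\ge\kappa(|\xi_1-\xi_2|)\qquad\text{for all }u\in\mathcal S,\ t\ge0,\ \xi_1,\xi_2\in K.
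\end{equation}
It is \emph{uniformly weakly regularly persistent} if, for some $R>0$, this holds whenever $|\xi_1-\xi_2|\le R$.
\end{definition}

For a single input these are the notions of \cite{Bes,FS}, localised to $K$. When $\mathcal S$ is the set of all admissible inputs, \eqref{eq:urp} is the continuous-time form of the uniform observability assumption of the MHE literature.

We use two classes of nominal inputs. The class $\cV_L$ consists of the inputs bounded by $L$ whose variation on every interval of length $1$ is at most $L$. The class $\cR_L\subset\cV_L$ consists of the $L$-Lipschitz inputs bounded by $L$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the system, the compact sets, $L$, $T$ and the dither $d$. They never depend on $t$, on the states, on the nominal input or on the parameters $\varepsilon$ and $\tau$ introduced later.

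\subsection{The information available from all experiments}

The observation space is spanned by the components of the functions
\[
H_0(x,a_0)=h(x,a_0),\qquad H_{k+1}(x,a_0,\dots,a_{k+1})=D_xH_k(x,a_0,\dots,a_k)\,f(x,a_{k+1}),
\]
with $a_i\in\R^m$. The \emph{rank condition} \cite{HK} holds at $x$ if no nonzero vector is annihilated by all the matrices $D_xH_k(x,a_0,\dots,a_k)$. For a multi-index $\alpha$ in the variables $\ba=(a_0,\dots,a_k)$, set
\[
g_{k,\alpha}(x,a)=(\partial_\ba^\alpha H_k)(x,a,\dots,a).
\]
Let $G_N(x,a)$ be the vector that lists all the $g_{k,\alpha}(x,a)$ with $k+|\alpha|\le N$. By analyticity in $\ba$, the rank condition holds at $x$ if and only if $D_xG_N(x,0)$ is injective for some $N$. For a pair $z=(\xi_1,\xi_2)$ and a function $F$, we write $\Delta F(z,\cdot)=F(\xi_1,\cdot)-F(\xi_2,\cdot)$.

\begin{lemma}[Division]\label{lem:div}
Let $K\subset X$ and $U\subset\R^m$ be compact. Every sufficiently large $N$ has the following property. For every $k\ge0$, near every point of $K^2\times U\times(\R^m)^{k+1}$, there is an analytic matrix function $Q$ such that
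\begin{equation}\label{eq:div}
\Delta H_k(z,\ba)=Q(z,a,\ba)\,\Delta G_N(z,a).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:div}.
\end{proof}

Differentiating \eqref{eq:div} in $\ba$ at $\ba=0$ and using compactness gives, for every $N'$,
\begin{equation}\label{eq:equiv}
|\Delta G_{N'}(z,0)|\le C_{N'}|\Delta G_N(z,a)|\qquad\text{for all }z\in K^2,\ a\in U.
\end{equation}

\begin{definition}[Observation distance and order]
The \emph{observation distance} on $K$ is $\rho(\xi_1,\xi_2)=|G_N(\xi_1,0)-G_N(\xi_2,0)|$, where $N$ is given by Lemma~\ref{lem:div} with $U=\{0\}$. An integer $\nu\ge0$ is an \emph{order} of the system on $(K,L)$ if $\rho(z)\le C|\Delta G_\nu(z,a)|$ for all $z\in K^2$ and $|a|\le L$.
\end{definition}

By \eqref{eq:equiv}, every large integer is an order. Moreover, enlarging $N$ or $K$ changes $\rho$ on $K^2$ by at most a constant factor, so we do this freely. If $G_\nu(\cdot,a)$ is an injective immersion on $K$ for all $|a|\le L$, then $\nu$ is an order.

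\begin{lemma}[Linear error dynamics]\label{lem:lift}
Let $K\subset X$ be compact and $U\subset\R^m$ be a closed ball. There are smooth compactly supported matrix functions $A$ and $B$ with the following property. If $z(s)$ is a pair of solutions in $K$ driven by the same $U$-valued input, then $Z(s)=\Delta G_N(z(s),0)$ satisfies
\begin{equation}\label{eq:lift}
\dot Z=A(z,u)Z,\qquad \Delta h(z,u)=B(z,u)Z.
\end{equation}
Consequently, as long as both solutions stay in $K$, one has $|Z(s)|\ge e^{-Cs}|Z(0)|$ and
\begin{equation}\label{eq:upper}
|Y(s;0,\xi_1,u)-Y(s;0,\xi_2,u)|\le Ce^{Cs}\rho(\xi_1,\xi_2).
\end{equation}
\end{lemma}
\begin{proof}
The time derivative of $g_{k,\alpha}(x,0)$ is $(\partial^\alpha H_{k+1})(x,0,\dots,0,u)$, where $\partial^\alpha$ acts on $a_0,\dots,a_k$. Thus \eqref{eq:div} with $a=0$, and its derivatives in $\ba$, provide $A$ and $B$ near each point of $K^2\times U$. A partition of unity patches them together. The bounds follow from Gronwall's Lemma.
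\end{proof}

By \eqref{eq:upper}, no bounded experiment of bounded duration confined to $K$ separates two states by more than a multiple of $\rho$. The next section shows that a single dither attains this bound for all pairs at once.

\section{Universal dithers and regular persistence}\label{sec:dither}

\subsection{Definitions and first properties}

\begin{definition}[Rough signal]\label{def:rough}
A bounded measurable $\R^m$-valued function $w$ on an interval is \emph{rough} if, for every nondegenerate compact subinterval $J$, every Lipschitz curve $p:J\to\R^q$ and every $C^\infty$ function $\Phi:\R^q\times\R^m\to\R$,
\[
\Phi(p(s),w(s))=0\ \text{ a.e. on }J\quad\Longrightarrow\quad \nabla_u\Phi(p(s),w(s))=0\ \text{ a.e. on }J.
\]
\end{definition}

By iteration, all the derivatives $\partial_u^\alpha\Phi(p(s),w(s))$ then vanish almost everywhere on $J$.

\begin{definition}[Universal dither]
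Let $d:[0,\infty)\to\R^m$ be bounded and uniformly continuous. Its \emph{hull} is the set of locally uniform limits of sequences $d(t_j+\cdot)$ with $t_j\ge0$. We call $d$ a \emph{universal dither} if $\bar w+d^*$ is rough on $[0,T]$ for every $T>0$, every $d^*$ in the hull and every $\bar w$ of bounded variation on $[0,T]$.
\end{definition}

This definition involves no system. Any nonzero multiple of a universal dither is again one.

\begin{lemma}\label{lem:weier}
The signal \eqref{eq:weier} is a universal dither.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:weier}.
\end{proof}

\subsection{Uniform regular persistence}

The following proposition does not assume observability.

\begin{proposition}\label{prop:core}
Let $K\subset X$ be compact, $U$ a closed ball and $T>0$. Let $\cW$ be a compact subset of $L^1([0,T];U)$ whose elements are rough. There are $c,\delta>0$ such that
\[
l(0,T,\xi_1,\xi_2,u)\ge c\,\rho(\xi_1,\xi_2)^2
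\]
for all $\xi_1,\xi_2\in K$ and all $U$-valued inputs $u$ within $L^1$ distance $\delta$ of $\cW$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:core}.
\end{proof}

\begin{theorem}\label{th:main}
Let $d$ be a universal dither, $K\subset X$ be compact and $L,T>0$. There are $c,\delta>0$ such that
\begin{equation}\label{eq:main}
l(t,t+T,\xi_1,\xi_2,\bar u+d+e)\ge c\,\rho(\xi_1,\xi_2)^2
\end{equation}
for all $t\ge0$, all $\xi_1,\xi_2\in K$, all $\bar u\in\cV_L$ and all measurable $e$ with $|e|\le\delta$. In particular:
\begin{enumerate}
\item[(a)] If the system is observable, then $\cV_L+d$ is uniformly regularly persistent on $K$ with horizon $T$, with $\kappa(s)=cs^{2r}$ for some $r\ge1$.
\item[(b)] If the rank condition holds on $K$, then $\cV_L+d$ is uniformly weakly regularly persistent on $K$ with $\kappa(s)=cs^2$. Moreover, $\cC(t,t+T,\xi,\bar u+d)\succeq cI_n$ for all $t\ge0$, $\xi\in K$ and $\bar u\in\cV_L$.
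\item[(c)] If both conditions hold, then $r=1$ in (a).
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cW$ be the $L^1$ closure of the set of windows $(\bar u+d)(t+\cdot)|_{[0,T]}$. By the theorems of Helly and Arzel\`a--Ascoli, $\cW$ is compact. Its elements have the form $\bar w+d^*$, with $\bar w$ of bounded variation and $d^*$ in the hull. Proposition~\ref{prop:core} gives \eqref{eq:main}.

For (a), enlarge $K$ to a finite union of closed balls in $X$. If $\rho(z)=0$, then $\Delta G_{N'}(z,0)=0$ for all $N'$ by \eqref{eq:equiv}. Applying \eqref{eq:upper} on arbitrary compact sets shows that no input distinguishes the pair $z$. Hence $\rho$ vanishes only on the diagonal. The \L{}ojasiewicz inequality \cite[Theorem~6.4]{BM} states that continuous subanalytic functions $F_1,F_2$ on a compact subanalytic set, with $F_1^{-1}(0)\subset F_2^{-1}(0)$, satisfy $|F_1|\ge c|F_2|^r$ for some $r$. It gives $\rho\ge c|\xi_1-\xi_2|^r$.

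For (b), choose $N$ so large that $G_N(\cdot,0)$ is an immersion on a compact neighbourhood $K_1$ of $K$. Then $\rho\ge c|\xi_1-\xi_2|$ for all sufficiently close pairs in $K_1$. To bound the Grammian, apply \eqref{eq:main} on $K_1$, with a horizon so short that the solutions stay in a compact subset of $X$, and let $\xi_2\to\xi_1$. For (c), note that $\rho$ has a positive minimum on the remaining pairs.
\end{proof}

\begin{remark}
The hypotheses of (a) and (b) cannot be dropped. An indistinguishable pair in $K$ contradicts \eqref{eq:urp}. If the rank condition fails at $\xi$, then \eqref{eq:upper} makes the Grammian at $\xi$ singular for every input. The term $e$ in \eqref{eq:main} accounts for small actuator errors. It also shows that \eqref{eq:weier} can be truncated to a finite sum of sinusoids, whose length depends on the system, $K$, $L$ and $T$.
\end{remark}

\subsection{Characterisation of scalar dithers and larger input classes}

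\begin{theorem}\label{th:scalar}
Let $m=1$ and let $d$ be bounded and uniformly continuous. The following are equivalent:
\begin{enumerate}
\item[(a)] $d$ is a universal dither;
\item[(b)] for every observable analytic system, every compact $K$ and all $L,T>0$, the set $\cV_L+d$ is uniformly regularly persistent on $K$ with horizon $T$;
\item[(c)] no element of the hull of $d$ has bounded variation on a nondegenerate interval.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:classes}.
\end{proof}

Some restriction on the nominal inputs is unavoidable, since $\bar u=-d$ cancels any dither. Compactness is enough, if the dither may depend on the class.

\begin{theorem}\label{th:compact}
Let $\mathcal U$ be a uniformly bounded set of inputs whose windows $\bar u(t+\cdot)|_{[0,1]}$, for $\bar u\in\mathcal U$ and $t\ge0$, form a relatively compact subset of $L^1$. There are continuous periodic signals $d$ of arbitrarily small amplitude such that, for every analytic system, the conclusions of Theorem~\ref{th:main} hold with $\mathcal U$ in place of $\cV_L$.
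\end{theorem}
\begin{proof}
See Appendix~\ref{app:classes}.
\end{proof}

\section{Small dithers and Moving Horizon Estimation}\label{sec:small}

In this section, $d$ is a universal dither and
\[
d_\varepsilon(t)=\varepsilon\,d(t/\varepsilon),\qquad 0<\varepsilon\le1.
\]

\subsection{Dependence on the amplitude}

We first compare the dither with all other perturbations of the same size, at every amplitude $\varepsilon$ and time scale $\tau$. The competing perturbation may depend on the two states to be separated.

\begin{proposition}\label{prop:scales}
Let $K\subset X$ be compact and $L>0$. There are $C,\delta>0$ such that the following holds for all $\varepsilon,\tau\in(0,1]$, $t\ge0$, $|a|\le L$ and $\xi_1,\xi_2\in K$. On $[t,t+\tau]$, let
\[
u(s)=a+\varepsilon\bar w\big((s-t)/\tau\big)+\varepsilon d(s/\tau)+e(s),\qquad \bar w\in\cV_L,\quad |e|\le\delta\varepsilon.
\]
Let $u'$ be any input with $|u'-a|\le L\varepsilon$ on $[t,t+2\tau]$. Then, for $s\in[t,t+2\tau]$ and as long as both solutions driven by $u'$ stay in $K$,
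\[
|Y(s;t,\xi_1,u')-Y(s;t,\xi_2,u')|^2\le\frac C\tau\,l(t,t+\tau,\xi_1,\xi_2,u).
\]
\end{proposition}
\begin{proof}
Consider the analytic system with state $(x,a,\varepsilon,\tau)\in X\times\R^m\times\R^2$ and input $w$ given by
\[
\dot x=\tau f(x,a+\varepsilon w),\qquad \dot a=0,\quad\dot\varepsilon=\dot\tau=0,\qquad y=h(x,a+\varepsilon w).
\]
It is System \eqref{eq:sys} in the time variable $s/\tau$. Let $\tilde\rho$ be its observation distance on $K\times\{|a|\le L\}\times[0,1]^2$, evaluated at $(\xi_1,a,\varepsilon,\tau)$ and $(\xi_2,a,\varepsilon,\tau)$. Theorem~\ref{th:main} with horizon $1$ gives $\tau^{-1}l(t,t+\tau,\xi_1,\xi_2,u)\ge c\tilde\rho^2$. Inequality \eqref{eq:upper} bounds the squared output difference under $u'$ by $C\tilde\rho^2$.
\end{proof}

\begin{theorem}\label{th:rate}
Let $K\subset X$ be compact and $L,T>0$. Let $\nu$ be an order on $(K_1,L)$, where $K_1\subset X$ is a compact neighbourhood of $K$. There are $c,\delta,\varepsilon_0>0$ such that
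\begin{equation}\label{eq:rate}
l(t,t+T,\xi_1,\xi_2,\bar u+d_\varepsilon+e)\ge c\,\varepsilon^{2\nu}\rho(\xi_1,\xi_2)^2
\end{equation}
for all $\varepsilon\le\varepsilon_0$, $t\ge0$, $\xi_1,\xi_2\in K$, $\bar u\in\cV_L$ and all measurable $e$ with $|e|\le\delta\varepsilon$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

In particular, the number of sinusoids that must be kept in \eqref{eq:weier} does not grow as $\varepsilon\to0$.

\subsection{Optimality against rate-limited inputs}

The exponent in \eqref{eq:rate} need not be sharp for a particular system. The next theorem shows that $d_\varepsilon$ nevertheless has the best possible worst case, in the sense made precise in Corollary~\ref{cor:minimax}.

\begin{theorem}\label{th:minimax}
Let $K\subset X$ be compact and $L,T>0$. There are $L',c,C,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $t\ge0$ and $\bar u\in\cR_L$, and let $e$ be any measurable signal with $|e|\le c\varepsilon$. Then there is $\bar u'\in\cR_{L'}$, with $|\bar u'-\bar u|\le C\varepsilon$, such that
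\begin{equation}\label{eq:minimax}
l(t,t+T,\xi_1,\xi_2,\bar u'+e)\le C\,l(t,t+T,\xi_1,\xi_2,\bar u+d_\varepsilon)
\end{equation}
for all pairs $(\xi_1,\xi_2)$ whose solutions under $\bar u+d_\varepsilon$ stay in $K$ on $[t,t+T]$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

\begin{corollary}\label{cor:minimax}
Let $K\subset X$ be compact and $T>0$. Assume that, for every bound on the input, the solutions starting in $K$ stay in a common compact subset of $X$ for time $T$. Let $\gamma\ge0$ and let $\kappa$ be a nonnegative function. Suppose that some family of measurable signals $e_\varepsilon$, with $|e_\varepsilon|\le\varepsilon$, has the following property: for every $L$ there is $c_L>0$ such that, for all small $\varepsilon$,
\[
l(t,t+T,\xi_1,\xi_2,\bar u+e_\varepsilon)\ge c_L\,\varepsilon^\gamma\kappa(|\xi_1-\xi_2|)\qquad\text{for all }t\ge0,\ \bar u\in\cR_L,\ \xi_1,\xi_2\in K.
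\]
Then the family $d_\varepsilon$ has the same property, with the same $\gamma$ and $\kappa$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:minimax} on a compact set containing the solutions, with $e=e_{c\varepsilon}$. Bound the left-hand side of \eqref{eq:minimax} from below by the assumption for $L'$.
\end{proof}

\subsection{Stability of MHE under additive perturbation}

Let $u=\bar u+d_\varepsilon$ with $\bar u\in\cV_L$, and consider
\[
\dot x=f(x,u)+\eta_1,\qquad y=h(x,u)+\eta_2,
\]
with locally bounded measurable perturbations. Let $\|\eta\|_t$ be the essential supremum of $|\eta_1|+|\eta_2|$ on $[t,t+T]$. The MHE cost for the state $x(t)$ is
\[
\tilde l_t(\xi)=\int_t^{t+T}|y(s)-Y(s;t,\xi,u)|^2\dd s.
\]

\begin{corollary}\label{cor:mhe}
Let $K$, $L$, $T$, $\nu$ and $\varepsilon\le\varepsilon_0$ be as in Theorem~\ref{th:rate}. Assume that $x(\cdot)$ stays in a fixed compact subset of the interior of $K$. Assume also that the unperturbed solutions starting in $K$, with inputs bounded by $L+\sup|d|$, stay in a common compact subset of $X$ for time $T$. Then the following hold for all $t\ge0$.
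\begin{enumerate}
\item[(a)] Every minimiser $\hat\xi$ of $\tilde l_t$ on $K$ satisfies $\rho(\hat\xi,x(t))\le C\varepsilon^{-\nu}\|\eta\|_t$. If the system is observable, then $|\hat\xi-x(t)|\le C(\varepsilon^{-\nu}\|\eta\|_t)^{1/r}$, with $r$ as in Theorem~\ref{th:main}.
\item[(b)] Suppose that the rank condition holds on $K$. There are $c_1,c_2>0$ such that, if $\|\eta\|_t\le c_1\varepsilon^{2\nu}$, then $\tilde l_t$ has exactly one critical point $\hat\xi$ in the closed ball of centre $x(t)$ and radius $c_2\varepsilon^\nu$. This point minimises $\tilde l_t$ on the ball and satisfies $|\hat\xi-x(t)|\le C\varepsilon^{-\nu}\|\eta\|_t$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:mhe}.
\end{proof}

\begin{remark}
The constants are the same for all $\bar u\in\cV_L$. The corollary therefore applies when $\bar u$ is produced by a feedback, including one that uses the MHE estimate, provided that $\bar u\in\cV_L$ and that the state stays in the compact set. Part (a) is also informative for unobservable systems. By \eqref{eq:upper}, the estimate predicts the response to any other bounded input with an error linear in the perturbation, over bounded times and within compact sets.
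\end{remark}

\section{An example: driftless systems and bearing-only localisation}\label{sec:ex}

Consider an analytic system of the form
\begin{equation}\label{eq:driftless}
\dot x=\sum_{i=1}^mu_if_i(x),\qquad y=h(x),
\end{equation}
that satisfies the rank condition on a nonempty compact set $K$. Let $N_0$ be the least integer such that the differentials of the Lie derivatives $L_{f_{i_k}}\cdots L_{f_{i_1}}h$, with $0\le k\le N_0$, have joint rank $n$ at every point of $K$. For fixed $T>0$, the worst-case Grammian bound of a dither $e$ is
\[
\mu_L(e)=\inf\big\{\theta^\top\cC(t,t+T,\xi,\bar u+e)\,\theta:\ |\theta|=1,\ t\ge0,\ \xi\in K,\ \bar u\in\cR_L\big\}.
\]

\begin{proposition}\label{prop:driftless}
Let $d$ be the signal \eqref{eq:weier}. For every sufficiently large $L$ there are $c,C>0$ such that, for all small $\varepsilon$,
\[
c\,\varepsilon^{4N_0}\le\mu_L(d_\varepsilon)\le\sup_{|e|\le\varepsilon}\mu_L(e)\le C\varepsilon^{4N_0}.
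\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:driftless}.
\end{proof}

The bearing-only system of \cite{FS} is
\[
\dot x=u,\qquad y=h(x)=\frac{\ell-x}{|\ell-x|},\qquad X=\R^2\setminus\{\ell\}.
\]
It is shown there that constant radial inputs are not weakly persistent. The matrix $Dh$ has rank one and trace $-1/|\ell-x|$, so that
\[
x=\ell+\frac{h(x)}{\operatorname{tr}Dh(x)}.
\]
Hence $(h,\partial_1h,\partial_2h)$ is an injective immersion. It follows that $N_0=1$, that $\nu=2$ is an order, and that $\rho$ is comparable to $|\xi_1-\xi_2|$ on compact subsets of $X$. On such a set, Theorem~\ref{th:rate} gives, for small $\varepsilon$,
\[
l(t,t+T,\xi_1,\xi_2,\bar u+d_\varepsilon)\ge c\,\varepsilon^4|\xi_1-\xi_2|^2
\]
for every $\bar u\in\cV_L$, including radial motion and rest. By Proposition~\ref{prop:driftless}, no dither of amplitude $\varepsilon$ improves the exponent $4$ when $L$ is large. Compactness cannot be dropped here: for bounded inputs, the Grammian tends to zero as the distance to the beacon grows.

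\section*{Conclusion}

For observable analytic systems on compact sets, one explicit dither makes all nominal inputs with given amplitude and variation bounds regularly persistent, with a common comparison function. Its cost is polynomial in its amplitude, and it is minimax optimal against rate-limited inputs in the sense of Theorem~\ref{th:minimax}. The exponent $\nu$ can be read from Lie derivatives. The multiplicative constants and the number of sinusoids required come from compactness arguments and are not explicit. Effective bounds for them, for instance for polynomial systems, remain to be found.

\appendix

\section{Proof of Lemma~\ref{lem:div}}\label{app:div}

We use two classical facts.
\begin{itemize}
\item The ring of germs of real analytic functions along a compact semianalytic subset of a Euclidean space is Noetherian \cite[Th\'eor\`eme~I.9]{Fri}.
\item In a Noetherian local ring with maximal ideal $\mathfrak m$, every ideal $I$ satisfies $\bigcap_j(I+\mathfrak m^j)=I$. This is Krull's Intersection Theorem.
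\end{itemize}

Enlarge $K$ to a finite union of closed balls in $X$, and $U$ to a closed ball. Then $S=K^2\times U$ is compact and semianalytic. The ideals of germs along $S$ generated by the components of $\Delta G_N$ increase with $N$, so they are constant for large $N$. Fix such an $N$ and a point $q\in S$. Let $\mathcal A$ be the ring of analytic germs at $q$ in the variables $(z,a)$, and $\mathfrak m$ its maximal ideal. Let $I\subset\mathcal A$ be the ideal generated by the components of $\Delta G_N$. It contains the components of every $\Delta g_{k,\alpha}$.

Let $F(z,a,b)$ be a component of $\Delta H_k(z,a+b_0,\dots,a+b_k)$. For each $j$, the class of $F(\cdot,\cdot,b)$ in the finite-dimensional space $\mathcal A/(I+\mathfrak m^j)$ is an analytic function of $b\in(\R^m)^{k+1}$. Its derivatives at $b=0$ are classes of components of the $\Delta g_{k,\alpha}$, and these are zero. The function therefore vanishes identically.

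Thus, for any $b^*$ and $\alpha$, the germ $\partial_b^\alpha F(\cdot,\cdot,b^*)$ lies in $I+\mathfrak m^j$ for all $j$, and hence in $I$. Let $\mathcal A'$ be the ring of analytic germs at $(q,b^*)$, with maximal ideal $\mathfrak m'$. Taylor's formula in $b$ gives $F\in I\mathcal A'+(\mathfrak m')^j$ for all $j$. Hence $F\in I\mathcal A'$. Substituting $b_i=a_i-a$ gives \eqref{eq:div}. \qed

\section{Proof of Lemma~\ref{lem:weier}}\label{app:weier}

The signal $d$ extends periodically to $\R$, and its hull consists of its translates. It is H\"older continuous of exponent $1/2$, since
\[
|d(s+\sigma)-d(s)|\le\sum_{k\ge1}2^{-k}\min(2,4^k|\sigma|)\le C|\sigma|^{1/2}.
\]
Let $w=\bar w+d(t_0+\cdot)$ with $\bar w$ of bounded variation, and suppose that $\Phi(p,w)=0$ almost everywhere on $J$. At almost every interior point $s_0$ of $J$, this equality holds and $\bar w$ is differentiable. Fix such a point and set $b=\nabla_u\Phi(p(s_0),w(s_0))$.

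The increments of $p$ and $\bar w$ from $s_0$ to $s$ are $O(|s-s_0|)$, and so is the squared increment of $d$. Taylor's formula therefore gives
\begin{equation}\label{eq:ptlip}
|b^\top(d(s_1+\sigma)-d(s_1))|\le C|\sigma|,\qquad s_1=t_0+s_0,
\end{equation}
for almost all small $\sigma$, where $C$ now depends on $s_0$. Since $d$ is continuous and bounded, \eqref{eq:ptlip} holds for all $\sigma\in\R$ after increasing $C$.

We conclude by the classical argument for lacunary series. Let $\chi$ be a Schwartz function such that $\int\chi(\sigma)e^{\mathrm i\omega\sigma}\dd\sigma$ equals $1$ at $\omega=1$ and vanishes for $\omega\notin(1/2,2)$. Then
\[
2^{-k-1}|b_{i(k)}|=\Big|\int b^\top\big(d(s_1+4^{-k}\sigma)-d(s_1)\big)\chi(\sigma)\dd\sigma\Big|\le C4^{-k}.
\]
Each index equals $i(k)$ for infinitely many $k$, so $b=0$. \qed

\section{Proof of Proposition~\ref{prop:core}}\label{app:core}

Choose a compact neighbourhood $K_1\subset X$ of $K$ and $T_0\in(0,T]$ such that the solutions from $K$ with $U$-valued inputs stay in $K_1$ on $[0,T_0]$. Take $N$ large enough for $K_1$.

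Suppose that the statement fails. Then there are $U$-valued inputs $u_j$, whose distance to $\cW$ tends to zero, and pairs of solutions $z_j$ starting in $K^2$ such that, with $Z_j=\Delta G_N(z_j,0)$,
\begin{equation}\label{eq:contra}
r_j:=|Z_j(0)|>0,\qquad r_j^{-2}\int_0^{T_0}|\Delta h(z_j,u_j)|^2\dd s\to0.
\end{equation}
Along a subsequence, $u_j$ converges in $L^1$ and almost everywhere to some $w\in\cW$. By \eqref{eq:lift}, the curves $(z_j,Z_j/r_j)$ are uniformly bounded and uniformly Lipschitz. We may assume that they converge uniformly to a Lipschitz curve $p=(z,Z)$ with $|Z(0)|=1$.

\emph{Step 1: limits of the observation functions.} By \eqref{eq:div} with $a=0$, the limit
\[
\bar H_k(s,\ba)=\lim_{j\to\infty}r_j^{-1}\Delta H_k(z_j(s),\ba)
\]
exists for all $s\in[0,T_0]$ and all $\ba$, and is locally equal to $Q(z(s),0,\ba)Z(s)$. It is therefore continuous in $s$ and analytic in $\ba$ on $(\R^m)^{k+1}$. The same formula shows that the derivatives in $\ba$ also converge.

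By a partition of unity, for $\ba$ in any prescribed ball there is a globally smooth $Q_k$ with $\Delta H_k(\cdot,\ba)=Q_k(\cdot,\ba)\Delta G_N(\cdot,0)$ on $K_1^2$. On that ball,
\begin{equation}\label{eq:smoothrep}
\bar H_k(s,\ba)=Q_k(z(s),\ba)Z(s).
\end{equation}

\emph{Step 2: use of roughness.} Fix $a_0,\dots,a_{k-1}$ and suppose that
\begin{equation}\label{eq:along}
\bar H_k(s,a_0,\dots,a_{k-1},w(s))=0\quad\text{for almost every }s.
\end{equation}
Use \eqref{eq:smoothrep} on a ball whose interior contains all these arguments, and apply Definition~\ref{def:rough} repeatedly to each component. For almost every $s$, all the derivatives of $\bar H_k(s,a_0,\dots,a_{k-1},\cdot)$ vanish at $w(s)$. This analytic function is then identically zero. By continuity, it is zero for every $s$.

\emph{Step 3: induction.} For $k=0$, \eqref{eq:along} follows from \eqref{eq:contra} and Fatou's Lemma. Thus $\bar H_0\equiv0$. Suppose that $\bar H_k\equiv0$. For each $\ba$,
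\[
\Delta H_k(z_j(s),\ba)-\Delta H_k(z_j(0),\ba)=\int_0^s\Delta H_{k+1}(z_j(\sigma),\ba,u_j(\sigma))\dd\sigma.
\]
Divide by $r_j$ and pass to the limit, using $Q_{k+1}$ and dominated convergence. This gives $\int_0^s\bar H_{k+1}(\sigma,\ba,w(\sigma))\dd\sigma=0$ for all $s$, which is \eqref{eq:along} for $k+1$. Hence $\bar H_{k+1}\equiv0$.

The components of $Z(0)$ are components of the derivatives $\partial_\ba^\alpha\bar H_k(0,0)$. They all vanish, which contradicts $|Z(0)|=1$. \qed

\section{Proofs of Theorems~\ref{th:scalar} and~\ref{th:compact}}\label{app:classes}

\begin{proof}[Proof of Theorem~\ref{th:scalar}]
(a)$\Rightarrow$(b) is Theorem~\ref{th:main}.

(b)$\Rightarrow$(c): Suppose that $d^*=\lim d(t_j+\cdot)$ has bounded variation on $[s_1,s_2]$. Set $\bar u_j(t_j+s)=-d^*(s)$ for $s\in[s_1,s_2]$, and extend $\bar u_j$ continuously by constants. These inputs lie in a common class $\cV_L$. The scalar system $\dot x=0$, $y=ux$ is observable, but
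\[
l(t_j+s_1,t_j+s_2,0,1,\bar u_j+d)=\int_{s_1}^{s_2}|d(t_j+s)-d^*(s)|^2\dd s\to0.
\]
This contradicts (b).

(c)$\Rightarrow$(a): Let $w=\bar w+d^*$ and suppose that $\Phi(p,w)=0$ almost everywhere on $J$. At almost every interior point $s_0$, this equality holds and $w$ is continuous. If $\partial_u\Phi(p(s_0),w(s_0))\ne0$, the Implicit Function Theorem gives a smooth $\psi$ with $w=\psi(p)$ almost everywhere near $s_0$. The continuous function $d^*$ then agrees almost everywhere near $s_0$ with $\psi(p)-\bar w$, which has bounded variation. So $d^*$ has bounded variation near $s_0$, contrary to (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:compact}]
We may assume that $T\le1$. Let $\cW_0$ be the $L^1$ closure of the windows. By compactness,
\[
\omega(\sigma):=\sup_{\bar w\in\cW_0}\int_0^{1-\sigma}|\bar w(s+\sigma)-\bar w(s)|\dd s\to0\qquad\text{as }\sigma\to0.
\]
Set $\beta_k=2^{-k^2}$ and $\lambda_0=4$. Choose increasing integers $\lambda_k$ with $\omega(\pi/\lambda_k)+\lambda_{k-1}/\lambda_k\le\beta_k/k$. For any $\theta>0$, let
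\[
d(t)=\theta\sum_{k\ge1}\beta_k\sin(\lambda_kt)\,\be_{i(k)}.
\]
The functions $w=\bar w+d(t_0+\cdot)$, with $\bar w\in\cW_0$ and $t_0\in[0,2\pi]$, form a compact subset of $L^1$ that contains all the dithered windows. By Proposition~\ref{prop:core} and the proof of Theorem~\ref{th:main}, it suffices to show that they are rough.

Suppose that $\Phi(p,w)=0$ almost everywhere on $J$, and let $J'$ be a compact interval in the interior of $J$. With $\sigma_k=\pi/\lambda_k$, the choice of $\lambda_k$ gives, in $L^1(J')$,
\[
w(s+\sigma_k)-w(s)=-2\theta\beta_k\sin(\lambda_k(t_0+s))\,\be_{i(k)}+o(\beta_k),\qquad p(s+\sigma_k)-p(s)=o(\beta_k).
\]
Subtract the equalities $\Phi(p,w)=0$ at $s+\sigma_k$ and at $s$. The first and second derivatives of $\Phi$ are bounded on bounded sets, so dividing by $\beta_k$ yields
\[
\int_{J'}|\partial_{u_{i(k)}}\Phi(p(s),w(s))|\,|\sin(\lambda_k(t_0+s))|\dd s\to0.
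\]
Along the subsequence $i(k)=i$, the left-hand side tends to $\frac2\pi\int_{J'}|\partial_{u_i}\Phi(p,w)|\dd s$. Hence $\nabla_u\Phi(p,w)=0$ almost everywhere on $J$.
\end{proof}

\section{Proof of Theorem~\ref{th:rate}}\label{app:rate}

Write $u=\bar u+d_\varepsilon+e$ and take $\delta\le1$. Choose $0<T_0\le\min(T,1)$ such that the solutions from $K$ with inputs bounded by $L+\sup|d|+1$ stay in $K_1$ for time $T_0$. Let $K_2\subset X$ be a compact neighbourhood of $K_1$. We use Lemma~\ref{lem:lift} on $K_2$, with that input bound.

For $\varepsilon\le T_0$, the interval $[t,t+T_0]$ contains at least $T_0/(2\varepsilon)$ consecutive blocks of length $\varepsilon$. The variation of $\bar u$ on $[t,t+T_0]$ is at most $L$. So on at least half of the blocks it is at most $4L\varepsilon/T_0$. Fix such a block $[t',t'+\varepsilon]$. Let $z\in K_1^2$ be the pair of states at time $t'$, and set
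\[
a=\bar u(t'),\qquad Z=\Delta G_N(z,0),\qquad E^2=\varepsilon^{-1}l(t',t'+\varepsilon,z,u).
\]
Proposition~\ref{prop:scales} applies to this block, on $K_2$, with $\tau=\varepsilon$ and with $L$ replaced by $\max(1,4L/T_0)$. This fixes $\delta$.

Let $0\le k\le\nu$. Starting from $z$, apply the constant inputs $a+b_k,\dots,a+b_1$, in this order, for durations $\sigma_k,\dots,\sigma_1$. Then read the output with input value $a+b_0$. Let $F(\sigma,b)$ be the difference of the two readings. This function has three properties.
\begin{enumerate}
\item By the definition of $H_k$, one has $\partial_{\sigma_1}\cdots\partial_{\sigma_k}\partial_b^\alpha F(0,0)=\Delta g_{k,\alpha}(z,a)$.
\item By \eqref{eq:lift}, near $(\sigma,b)=0$ it is a smooth matrix function of $(\sigma,b,a,z)$ applied to $Z$. Its derivatives of order $\nu+1$ in $(\sigma,b)$ are thus bounded by $C|Z|$.
\item By Proposition~\ref{prop:scales}, for small $\varepsilon$ one has $|F|\le CE$ on the set where $0\le\sigma_i\le\varepsilon/(\nu+1)$ and $|b_i|\le\varepsilon$ for all $i$.
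\end{enumerate}
The Taylor polynomial of $F$ of degree $\nu$ is therefore bounded on that set by $C(E+\varepsilon^{\nu+1}|Z|)$. Rescale the variables by $\varepsilon$ and use the equivalence of norms on polynomials of degree at most $\nu$. This gives
\[
\varepsilon^{k+|\alpha|}|\Delta g_{k,\alpha}(z,a)|\le C(E+\varepsilon^{\nu+1}|Z|)\qquad\text{whenever }k+|\alpha|\le\nu.
\]
Since $\nu$ is an order on $(K_1,L)$, it follows that $\varepsilon^\nu|Z|\le C(E+\varepsilon^{\nu+1}|Z|)$. For small $\varepsilon$ the last term is absorbed, and $E\ge c\varepsilon^\nu|Z|$.

By Lemma~\ref{lem:lift}, $|Z|\ge c\rho(\xi_1,\xi_2)$. Each selected block thus contributes at least $c\varepsilon^{2\nu+1}\rho(\xi_1,\xi_2)^2$ to the cumulative output error. There are at least $T_0/(4\varepsilon)$ such blocks, which proves \eqref{eq:rate}. \qed

\section{Proof of Theorem~\ref{th:minimax}}\label{app:minimax}

We construct $\bar u'$ so that, on each block of length $\varepsilon$, the inputs $\bar u'+e$ and $\bar u+d_\varepsilon$ have the same iterated integrals up to a fixed order. The two experiments then nearly agree at the ends of the blocks. Inside the blocks, Proposition~\ref{prop:scales} compares them.

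Fix an integer $M\ge1$. Consider the free real associative algebra on letters $E_\alpha$, indexed by the multi-indices in $m$ variables with $|\alpha|\le M$, and set all words of length greater than $M$ to zero. Let $P(u)=\sum_{|\alpha|\le M}u^\alpha E_\alpha$. For $w\in L^\infty([0,1];\R^m)$, let $\Xi_w$ solve
\[
\dot\Xi_w=\Xi_wP(w),\qquad\Xi_w(0)=1.
\]
The coefficients of $\Xi_w(1)$ are the iterated integrals, of length at most $M$, of the monomials $w^\alpha$.

\begin{lemma}[Matching]\label{lem:match}
Let $\cW$ be a compact subset of $C([0,1];\R^m)$ whose elements are rough. There are $\delta_1,C_1>0$ with the following property. If $w\in\cW$ and $w'$ is measurable with $|w'-w|\le\delta_1$, then there is $\varphi\in C_c^\infty((0,1);\R^m)$ with $\|\varphi\|_{C^1}\le C_1$ and $\Xi_{w'+\varphi}(1)=\Xi_w(1)$.
\end{lemma}
\begin{proof}
Let $\mathfrak g$ be the Lie algebra generated by the letters, and $\mathfrak g_0$ the ideal generated by the $E_\alpha$ with $\alpha\ne0$. The quotient $\mathfrak g/\mathfrak g_0$ is spanned by $E_0$. Hence $\mathfrak g_0$ consists of the elements of $\mathfrak g$ whose $E_0$ coefficient is zero. Each $\Xi_w(1)$ lies in the group $\exp\mathfrak g$ and has $E_0$ coefficient $1$. So
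\[
\Theta(w,w')=\log\big(\Xi_{w'}(1)\,\Xi_w(1)^{-1}\big)
\]
is a smooth map from $L^\infty\times L^\infty$ to $\mathfrak g_0$. Fix $w_0\in\cW$ and write $\Xi=\Xi_{w_0}$. The derivative of $\Theta$ in $w'$ at $(w_0,w_0)$ is
\begin{equation}\label{eq:dtheta}
\varphi\mapsto\int_0^1\Xi(s)\,\big(DP(w_0(s))\varphi(s)\big)\,\Xi(s)^{-1}\dd s.
\end{equation}

We claim that \eqref{eq:dtheta} maps $C_c^\infty((0,1);\R^m)$ onto $\mathfrak g_0$. Let $\Lambda$ be a linear form on the algebra that vanishes on the image, and set
\[
\mathfrak n=\{V\in\mathfrak g:\ \Lambda(\Xi(s)V\Xi(s)^{-1})=0\text{ for all }s\in[0,1]\}.
\]
For each $i$, one has $\Lambda(\Xi\,\partial_{u_i}P(w_0)\,\Xi^{-1})=0$ almost everywhere. Apply roughness with the Lipschitz curve $(\Xi,\Xi^{-1})$. The polynomial $u\mapsto\Lambda(\Xi(s)\partial_{u_i}P(u)\Xi(s)^{-1})$ is then zero for almost every $s$, and so for every $s$. Thus $E_\alpha\in\mathfrak n$ for $\alpha\ne0$.

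If $V\in\mathfrak n$, differentiation in $s$ gives $\Lambda(\Xi[P(w_0),V]\Xi^{-1})=0$ almost everywhere. The same argument yields $[E_\alpha,V]\in\mathfrak n$ for every $\alpha$. Hence $\mathfrak n$ is an ideal containing $\mathfrak g_0$. Taking $s=0$ shows that $\Lambda$ vanishes on $\mathfrak g_0$, which proves the claim.

Choose test functions $\varphi_1,\dots,\varphi_q$ whose images under \eqref{eq:dtheta} form a basis of $\mathfrak g_0$. By the Implicit Function Theorem, the equation $\Theta(w,w'+\sum_i\lambda_i\varphi_i)=0$ has a solution with $|\lambda|\le1$ whenever $w$ and $w'$ are close enough to $w_0$ in $L^\infty$. A finite cover of $\cW$ gives uniform $\delta_1$ and $C_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:minimax}]
Let $K_1\subset X$ be a compact neighbourhood of $K$, and let $M\ge1$ be an order on $(K_1,L)$.

\emph{Step 1: construction of $\bar u'$.} Let $\cW$ be the set of functions $\bar w+d^*$ on $[0,1]$, where $\bar w$ is $L$-Lipschitz, $\bar w(0)=0$ and $d^*$ lies in the hull of $d$. This set is compact and its elements are rough. Take $\delta_1$ and $C_1$ from Lemma~\ref{lem:match}. Since $d$ is bounded and uniformly continuous, there is a bounded Lipschitz function $\tilde d$ with $|\tilde d-d|\le\delta_1/2$. Let $|e|\le\delta_1\varepsilon/2$.

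Set $t_j=t+j\varepsilon$, $a_j=\bar u(t_j)$ and $J=\lfloor T/\varepsilon\rfloor$, with $\varepsilon\le T$. For $0\le j<J$ and $s\in[0,1]$, define
\[
w_j(s)=\frac{(\bar u+d_\varepsilon)(t_j+\varepsilon s)-a_j}{\varepsilon},\qquad
w_j'(s)=\frac{(\bar u+e)(t_j+\varepsilon s)-a_j}{\varepsilon}+\tilde d(t_j/\varepsilon+s).
\]
Then $w_j\in\cW$ and $|w_j'-w_j|\le\delta_1$. Let $\varphi_j$ be given by Lemma~\ref{lem:match}, extended by zero, and set
\[
\bar u'(s)=\bar u(s)+\varepsilon\tilde d(s/\varepsilon)+\varepsilon\sum_{j<J}\varphi_j\big((s-t_j)/\varepsilon\big).
\]
The terms of the sum have disjoint supports. Hence $|\bar u'-\bar u|\le C\varepsilon$, and $\bar u'\in\cR_{L'}$ for some $L'$ independent of $\varepsilon$, $t$, $\bar u$ and $e$.

Write $u=\bar u+d_\varepsilon$ and $u'=\bar u'+e$. On block $j$, in rescaled time, these inputs equal $a_j+\varepsilon w_j$ and $a_j+\varepsilon(w_j'+\varphi_j)$. Moreover, $|u'-u|\le C\varepsilon$ everywhere, and $|u'-a_j|\le C\varepsilon$ on $[t_j,t_j+2\varepsilon]$.

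\emph{Step 2: comparison at the ends of the blocks.} Fix a pair whose solutions under $u$ stay in $K$. By Gronwall's Lemma, its solutions under $u'$ stay in $K_1$ when $\varepsilon$ is small. Use Lemma~\ref{lem:lift} on $K_1$ and set $\rho_0=|Z(t)|$. If $\rho_0=0$, both sides of \eqref{eq:minimax} vanish.

Otherwise let $\zeta=(z,Z/\rho_0)$. After cutting off $f$ outside a neighbourhood of $K_1$, this variable solves a smooth system $\dot\zeta=\mathbf F(\zeta,u)$ that does not depend on the pair. It stays in a fixed bounded set. The output difference is $\rho_0$ times a smooth function of $(\zeta,u)$.

On block $j$, in rescaled time, the vector field is
\[
\varepsilon\mathbf F(\zeta,a_j+\varepsilon w)=\sum_{|\alpha|\le M}w^\alpha\,\frac{\varepsilon^{1+|\alpha|}}{\alpha!}\,\partial_u^\alpha\mathbf F(\zeta,a_j)+O(\varepsilon^{M+2}).
\]
The sum is a linear combination of vector fields that are $O(\varepsilon)$ in every $C^k$ norm on bounded sets, with the monomials $w^\alpha$ as coefficients. Iterating its integral equation $M$ times gives the Chen--Fliess expansion with remainder $O(\varepsilon^{M+1})$. Up to such an error, the state at the end of the block thus depends on $w$ only through $\Xi_w(1)$.

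By the choice of $\varphi_j$, the maps across the block for $u$ and for $u'$ differ by $O(\varepsilon^{M+1})$. Let $\zeta_j$ and $\zeta_j'$ be the values at $t_j$ under $u$ and $u'$. Then $\zeta_0'=\zeta_0$ and
\[
|\zeta_{j+1}'-\zeta_{j+1}|\le e^{C\varepsilon}|\zeta_j'-\zeta_j|+C\varepsilon^{M+1}.
\]
Therefore $|\zeta_j'-\zeta_j|\le C\varepsilon^M$ for all $j\le J$.

\emph{Step 3: comparison inside the blocks.} Let $I_j=[t_j,t_{j+1}]$ for $j<J-1$, and $I_{J-1}=[t_{J-1},t+T]$. These intervals cover $[t,t+T]$ and have length at most $2\varepsilon$. Let $z_j\in K^2$ be the pair of states at $t_j$ under $u$.

On $I_j$, apply $u'$ from $\zeta_j$ instead of $\zeta_j'$. By Step~2, this changes the output difference by at most $C\varepsilon^M\rho_0$. The new output difference is that of the pair $z_j$ under $u'$, and these solutions stay in $K_1$ on $I_j$ for small $\varepsilon$. Proposition~\ref{prop:scales}, on $K_1$ with $\tau=\varepsilon$ and a larger $L$, bounds its square by $C\varepsilon^{-1}l(t_j,t_{j+1},z_j,u)$. Integrating over $I_j$ and summing gives
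\[
l(t,t+T,\xi_1,\xi_2,u')\le C\,l(t,t+T,\xi_1,\xi_2,u)+C\varepsilon^{2M}\rho_0^2.
\]
By Theorem~\ref{th:rate}, the last term is at most $C\,l(t,t+T,\xi_1,\xi_2,u)$.
\end{proof}

\section{Proof of Corollary~\ref{cor:mhe}}\label{app:mhe}

Given \eqref{eq:rate}, this is a standard least-squares argument. Write $\mathcal Y(\xi)=Y(\cdot;t,\xi,u)\in L^2([t,t+T])$, with norm $\|\cdot\|$. Set $\xi^*=x(t)$ and $\beta=\|y-\mathcal Y(\xi^*)\|$. Gronwall's Lemma gives $\beta\le C\|\eta\|_t$.

(a) A minimiser satisfies $\|\mathcal Y(\hat\xi)-\mathcal Y(\xi^*)\|\le2\beta$. The claims follow from \eqref{eq:rate} and from the bound $\rho\ge c|\xi_1-\xi_2|^r$.

(b) On the interior of $K$ one has $\|D^2\mathcal Y\|\le C_2$ for a uniform constant $C_2>0$. By \eqref{eq:rate} and the rank condition, $\|D\mathcal Y(\xi)\theta\|\ge\sigma|\theta|$ there, with $\sigma=c\varepsilon^\nu$. Decrease $c$ so that the closed ball $\mathcal B$ of centre $\xi^*$ and radius $\sigma/(2C_2)$ lies in the interior of $K$. For $\xi,\xi'\in\mathcal B$, Taylor's formula gives
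\begin{equation}\label{eq:cone}
\|\mathcal Y(\xi)-\mathcal Y(\xi')-D\mathcal Y(\xi)(\xi-\xi')\|\le\tfrac12\|D\mathcal Y(\xi)(\xi-\xi')\|.
\end{equation}
Choose $c_1$ so that $\beta<\sigma^2/(8C_2)$. On the boundary of $\mathcal B$, one then has $\|\mathcal Y(\xi)-y\|\ge\sigma^2/(4C_2)-\beta>\beta$. The minimum of $\tilde l_t$ on $\mathcal B$ is thus attained at an interior critical point.

Let $\xi\in\mathcal B$ be any critical point and set $q=D\mathcal Y(\xi)(\xi-\xi^*)$. By \eqref{eq:cone},
\[
0=\langle q,\mathcal Y(\xi)-y\rangle\ge\tfrac12\|q\|^2-\beta\|q\|.
\]
Hence $\|q\|\le2\beta$, which gives $|\xi-\xi^*|\le2\beta/\sigma$ and $\|\mathcal Y(\xi)-y\|\le4\beta$. If $\xi'\in\mathcal B$ is also critical and $\theta=\xi-\xi'$, then
\[
\tfrac12\sigma^2|\theta|^2\le\langle D\mathcal Y(\xi)\theta,\mathcal Y(\xi)-\mathcal Y(\xi')\rangle
=\langle(D\mathcal Y(\xi')-D\mathcal Y(\xi))\theta,\mathcal Y(\xi')-y\rangle\le4C_2\beta|\theta|^2.
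\]
This forces $\theta=0$. \qed

\section{Proof of Proposition~\ref{prop:driftless}}\label{app:driftless}

The middle inequality holds because $|d|\le1$.

\emph{Lower bound.} For System \eqref{eq:driftless}, a Lie derivative of length $k$ is one of the functions $g_{k,\alpha}(\cdot,a)$ with $|\alpha|=k$, for every $a$. Each point of $K$ is thus the centre of a closed ball on which $G_{2N_0}(\cdot,a)$ is an injective immersion for all $a$. On this ball, $2N_0$ is an order and $\rho\ge c|\xi_1-\xi_2|$. Apply Theorem~\ref{th:rate} on the ball of half the radius, with a short horizon, and let $\xi_2\to\xi_1$ at its interior points. A finite cover of $K$ gives $\mu_L(d_\varepsilon)\ge c\varepsilon^{4N_0}$.

\emph{Upper bound.} By the definition of $N_0$, there are $\xi\in K$ and a unit vector $\theta$ that is annihilated at $\xi$ by the differentials of all Lie derivatives of length less than $N_0$. Let $K_1\subset X$ be a compact neighbourhood of $K$.

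We use the return property of odd controls, as in \cite{Cor92}. Since $d(2\pi-s)=-d(s)$, if $x(s)$ solves \eqref{eq:driftless} with $u=d_\varepsilon$, then so does $x(2\pi\varepsilon-s)$. The two solutions agree at $s=\pi\varepsilon$. For small $\varepsilon$, every solution starting near $\xi$ at time $0$ is therefore $2\pi\varepsilon$-periodic and stays in $K_1$.

Over one period, the input has $L^1$ norm $O(\varepsilon^2)$. Expand the output in iterated integrals of length less than $N_0$, with a remainder that is a sum of $N_0$-fold iterated integrals. Differentiate with respect to the initial state at $\xi$, in the direction $\theta$. Only the remainder survives, so
\[
|D_\xi Y(s;0,\xi,d_\varepsilon)\theta|\le C\varepsilon^{2N_0}
\]
on one period, and by periodicity for all $s$. Hence $\theta^\top\cC(0,T,\xi,d_\varepsilon)\theta\le C\varepsilon^{4N_0}$.

Now apply Theorem~\ref{th:minimax} on $K_1$, with $L=1$, $t=0$ and $\bar u=0$. For any $e$ with $|e|\le c\varepsilon$, it provides $\bar u'\in\cR_{L'}$, independent of the pair of states. Use \eqref{eq:minimax} for the pairs $(\xi,\xi+\sigma\theta)$, divide by $\sigma^2$ and let $\sigma\to0$. This gives $\theta^\top\cC(0,T,\xi,\bar u'+e)\theta\le C\varepsilon^{4N_0}$. Replacing $\varepsilon$ by $\varepsilon/c$ proves the upper bound for every $L\ge L'$. \qed

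\end{document}
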